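\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Span}{span}

\title{Orbits, Interpolation and Approximation\\ for Lipschitz Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep residual network, idealized as a control system, has the universal interpolation property if its flow maps can match every finite data set. We characterize this property for all symmetric families of Lipschitz vector fields on $\R^d$, $d\ge2$, without assuming smoothness or invariance. It holds if and only if any three samples can be matched, and also if and only if any two samples can be matched and no change of coordinates makes the system affine. We then determine when universal approximation implies exact interpolation. For symmetric families the only obstruction is the failure to control one point, and for arbitrary families it is the failure to control two. The proofs take no Lie brackets of the vector fields. They rest on an orbit theorem for Lipschitz vector fields, and on a Hilbert--Schmidt estimate that turns an obstruction to interpolation into a finite-dimensional representation of the flows.
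\end{abstract}

\noindent\textbf{Key words.} deep neural networks, ensemble controllability, universal interpolation, universal approximation, orbit theorem

\noindent\textbf{MSC codes.} 93B05, 41A05, 68T07, 57S20

\section{Introduction}

Deep networks obtain their expressive power by composing many simple maps, and a basic problem is to decide which collections of simple maps suffice. For residual networks~\cite{He} this is a problem in control theory. A layer $x\mapsto x+hf(x)$ is an Euler step for the vector field $f$, so a very deep network is modelled by a composition of flows of the fields in a control family $\F$~\cite{E,Chen}. Since activation functions such as ReLU are not differentiable, the natural assumption on these fields is Lipschitz continuity.

Two notions of expressiveness are studied in this model. The \emph{universal interpolation property} (UIP) asks that one control steer any finite list of distinct inputs to any list of distinct targets. The \emph{universal approximation property} (UAP) asks that the flow maps be dense in $L^p$ on compact sets. Sufficient conditions have been obtained by explicit constructions~\cite{LLS,RZ,DC} and by computing Lie brackets~\cite{CLT,AS,TG}. Cheng, Li, Lin and Shen~\cite{CLLS} proved that an affine invariant family has the UIP exactly when it contains a non-linear field. They also gave examples showing that neither property implies the other. Later work treats other families built from affine maps and a non-linearity~\cite{CD}, equivariant and transformer-type systems~\cite{AL,CLSL}, volume-preserving systems~\cite{AK}, and the relation of interpolation to generalization and to generative models~\cite{ALZ,ACZL}.

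Two questions raised in~\cite{CLLS} concern general control systems: can the UIP be characterized, and when does one universal property lead to the other? There are two difficulties. The UIP consists of infinitely many controllability problems, one for each number of samples. Moreover, the standard tools for a single such problem, the Chow--Rashevsky theorem and the orbit theorem, need differentiability that neural networks do not have.

In this paper we answer the first question for every symmetric Lipschitz family: the UIP holds as soon as three points can be controlled (Theorem~\ref{thm:three}). This follows from a dichotomy that needs no symmetry. If two points can be controlled, then either the flows generate a finite-dimensional Lie group, or every finite ensemble can reach an open set (Theorem~\ref{thm:dichotomy}). We also answer the second question in the direction from approximation to interpolation (Theorem~\ref{thm:uap}). The example in~\cite{CLLS} of a system with the UAP and without the UIP has a common fixed point. We show that every symmetric example must likewise fail to be controllable in the classical sense. All these results use an orbit theorem for arbitrary families of Lipschitz vector fields (Theorem~\ref{thm:orbit}).

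\section{Formulation and Results}

We fix the setting, which extends that of~\cite{CLLS}, and then state the results.

\subsection{Control systems and flow maps}

Let $M$ be a smooth, second countable manifold without boundary. The main case is $M=\R^d$, but $M$ may have several components of different dimensions. A \emph{control family} is a non-empty set $\F$ of locally Lipschitz vector fields on $M$ whose flows $\varphi^f_t$ exist for all $t\in\R$. Any non-empty set of globally Lipschitz fields on $\R^d$ qualifies. The family is \emph{symmetric} if $\F=-\F$, as is the case when the sign of the output weights of a layer is free.

A \emph{control} is a word $w=(f_1,\dots,f_k)\in\F^k$ together with times $t\in(0,\infty)^k$. Its flow map, and the \emph{end-point map} from $x\in M$, are
\[
\Phi_w^t=\varphi^{f_k}_{t_k}\circ\dots\circ\varphi^{f_1}_{t_1},
\qquad e_{w,x}(t)=\Phi_w^t(x).
\]
The \emph{attainable set} $\A_\F$ consists of the identity and all the maps $\Phi_w^t$. The \emph{reachable set} of $x$ is $\A_\F(x)=\{h(x):h\in\A_\F\}$. The family is \emph{controllable} if the reachable set of each point is the component containing it. For symmetric $\F$, the set $\A_\F$ is a group and the reachable sets are its \emph{orbits}.

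\subsection{Interpolation and approximation properties}

Let $\Omega_N\subset M^N$ be the set of $N$-tuples of distinct points. A field $f$ acts on $\Omega_N$ by $(f(x_1),\dots,f(x_N))$. We call $\F$ \emph{$N$-point controllable} if the resulting family on $\Omega_N$ is controllable. If $M$ is connected and $\dim M\ge2$, then $\Omega_N$ is connected.

\begin{definition}
The family $\F$ has the \emph{exact UIP} if it is $N$-point controllable for every $N$. On $\R^d$, $d\ge2$, it has the \emph{approximate UIP} if every reachable set in every $\Omega_N$ is dense. It has the \emph{UAP} if, for some $1\le p<\infty$ and every compact $K\subset\R^d$, each continuous map $\R^d\to\R^d$ is an $L^p(K)$ limit of elements of $\A_\F$.
\end{definition}

The UIP does not depend on the coordinates, so a non-linear formula for the fields cannot be enough to ensure it. The relevant notion of linearity is the following.

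\begin{definition}
A control family on $\R^d$ is \emph{linearizable} if there is a homeomorphism $\psi$ of $\R^d$ such that $\psi\circ\varphi_t^f\circ\psi^{-1}$ is an affine map for all $f\in\F$ and $t\in\R$.
\end{definition}

\subsection{Main results}

\subsubsection{Characterization of the UIP}

\begin{theorem}\label{thm:three}
For a symmetric control family on $\R^d$, $d\ge2$, the following are equivalent:
\begin{enumerate}
\item it has the exact UIP;
\item it is three-point controllable;
\item it is two-point controllable and not linearizable.
\end{enumerate}
\end{theorem}

The number three is optimal in every dimension, because the affine fields are two-point controllable and preserve collinearity. In applications, linearizability can usually be excluded by counting parameters.

\begin{corollary}\label{cor:features}
Let $d\ge2$. A symmetric, two-point controllable family on $\R^d$ with $\dim\Span\F>d(d+1)$ has the exact UIP.

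In particular, let $\phi:\R^d\to\R^m$ be Lipschitz, with $m\ge d+2$ linearly independent components, and suppose that the vectors $\phi(x)$ and $\phi(y)$ are linearly independent whenever $x\ne y$. Then the system $\dot x=W(t)\phi(x)$, $W(t)\in\R^{d\times m}$, has the exact UIP.
\end{corollary}

Here the features $\phi$ are frozen and need have no invariance. The characterization in~\cite{CLLS} for affine invariant families is also a special case; see Section~\ref{sec:discussion}.

Theorem~\ref{thm:three} is derived from a statement about arbitrary families.

\begin{theorem}\label{thm:dichotomy}
Let every component of $M$ have dimension at least two, and let $\F$ be a two-point controllable family on $M$. Then at least one of the following holds.
\begin{enumerate}
\item On some component of $M$, the flows generate a connected finite-dimensional Lie group that acts continuously.
\item For every $N$ and every $X\in\Omega_N$, the reachable set of $X$ has non-empty interior in $\Omega_N$.
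\end{enumerate}
If $\F$ is symmetric, the second alternative implies the exact UIP.
\end{theorem}

Allowing several components covers architectures, such as attention, in which the same weights act on inputs of different lengths.

\begin{corollary}\label{cor:tokens}
Let $d\ge2$. Suppose that each parameter value of an architecture defines, for every $n\ge2$, a complete, locally Lipschitz, permutation equivariant field on $(\R^d)^n$, and that this family is symmetric. Call a finite subset of $\R^d$ with at least two elements a sample. If any two distinct samples can be steered simultaneously to any two distinct samples of the same respective sizes, then the same is true for any finite number of samples.
\end{corollary}

Let us compare these statements with earlier work. The general criteria for the UIP verify a Lie bracket condition for every $N$~\cite{CLT,AS}, whereas those for non-smooth fields rely on affine invariance or on weaker forms of it~\cite{LLS,CLLS,CD}. A reduction to pairs of samples appears in~\cite{CLSL}, for the property of token distinguishability and for analytic attention layers. In the language of transformation groups, Theorem~\ref{thm:dichotomy} says that a doubly transitive group generated by Lipschitz flows is a Lie group or is $N$-transitive for all $N$. Such a statement is suggested by Cartan's classification of primitive Lie pseudogroups~\cite{GQS}, which concerns smooth objects and is not used here. Giblin and Markovic~\cite{GM} proved an analogue on the circle, and Whittaker~\cite{Wh} studied the transitivity of groups that contain the affine group. The doubly transitive Lie groups were classified by Tits~\cite{Tits,Kramer}, and we use his result to identify the first alternative.

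\subsubsection{From the UAP to the UIP}

\begin{theorem}\label{thm:uap}
Let $\F$ be a control family on $\R^d$, $d\ge2$, that has the UAP or the approximate UIP.
\begin{enumerate}
\item It has the exact UIP if and only if it is two-point controllable.
\item If it is symmetric, it has the exact UIP if and only if it is controllable.
\end{enumerate}
\end{theorem}

Thus an approximation property that ignores null sets, combined with the control of a single point, gives exact interpolation of every data set. The second part uses the simple connectivity of $\R^d$, and its analogue on a torus is false (Section~\ref{sec:torus}). The first part extends the three-point test to systems with a conservative drift.

\begin{corollary}\label{cor:drift}
Let $\F=f_0+\mathcal U$ consist of globally Lipschitz fields on $\R^d$, $d\ge2$, where $0\in\mathcal U=-\mathcal U$. Suppose that the flow of $f_0$ preserves a finite Borel measure of full support. Then $\F$ has the exact UIP if and only if it is three-point controllable.
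\end{corollary}

\subsubsection{An orbit theorem for Lipschitz vector fields}

The hypotheses above say only that certain points can be reached. To use them we must convert them into infinitesimal information. For smooth fields this is done by the orbit theorem of Sussmann and Stefan~\cite{Su,St}. For Lipschitz maps, however, both the constant rank theorem and Sard's theorem fail. Kaufman~\cite{Ka} even constructed a $C^1$ map of a cube onto a square whose rank is everywhere at most one. The next theorem shows that controllability cannot arise in this way.

Let $r(x)$ be the largest rank of $De_{w,x}(t)$, over all words $w$ and all points $t$ of differentiability. Call a set \emph{countably $r$-rectifiable} if it is covered by countably many Lipschitz images of a ball in $\R^r$.

\begin{theorem}\label{thm:orbit}
Let $\F$ be a control family on an $n$-dimensional manifold, and let $r=r(x)$. Then $\A_\F(x)$ has positive $r$-dimensional Hausdorff measure, and it contains a point whose reachable set is countably $r$-rectifiable. Consequently:
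\begin{enumerate}
\item If $\F$ is symmetric, the orbit of $x$ is countably $r$-rectifiable and has Hausdorff dimension $r$. It is open if $r=n$ and null otherwise.
\item If $\F$ is controllable, then $r(x)=n$ for all $x$.
\end{enumerate}
\end{theorem}

Known non-smooth results give sufficient conditions for controllability in terms of set-valued brackets~\cite{RS}, or integrate distributions that are assumed to be involutive~\cite{Si,MM}. We know of no earlier description of the orbits of an arbitrary Lipschitz family. As in the smooth theory~\cite{Su2}, full rank makes controllability stable under perturbation. This transfers our results to networks of finite depth.

\begin{corollary}\label{cor:discrete}
Let $\F$ be a control family on $\R^d$, $d\ge2$, with the exact UIP. For any $X,Y\in\Omega_N$ and $\delta>0$, some finite composition of residual layers $\id+hf$, with $f\in\F$ and $0<h<\delta$, maps $X$ exactly to $Y$.
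\end{corollary}

In summary, for symmetric Lipschitz families the UIP is a single controllability problem in dimension $3d$, and in the presence of the UAP it is a problem in dimension $d$. We leave two questions open. We do not know whether the three-point test holds for every non-symmetric family. We also do not characterize when the UIP implies the UAP, for which an invariant volume is a known obstruction~\cite{CLLS}.

\section{Proof of Main Results}

\subsection{Preliminaries}

Fix a Riemannian metric on $M$, with volume $\mu$. Null sets are those of $\mu$, and measurable objects are taken to be Borel. We use the following standard facts; see~\cite{Fed} for those on Lipschitz maps.

The map $(t,x)\mapsto\Phi_w^t(x)$ is locally Lipschitz. Each $\Phi_w^t$ is locally bi-Lipschitz, uniformly for bounded $t$. Hence flow maps preserve null sets, are differentiable almost everywhere, and satisfy the chain rule almost everywhere. By Gr\"onwall's inequality, flows depend continuously on the fields for locally uniform convergence. We fix a countable subfamily $\F_0\subset\F$ that is dense in this topology.

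If $g$ is Lipschitz and both $e$ and $g\circ e$ are differentiable at $t$, then $\ker De(t)\subset\ker D(g\circ e)(t)$. So composition with a bi-Lipschitz map preserves rank almost everywhere. Finally, in a chart,
\begin{equation}\label{eq:diff0}
\varphi_s^f(z)=z+sf(z_0)+O\big(|s|(|s|+|z-z_0|)\big),
\end{equation}
so $(s,z)\mapsto\varphi_s^f(z)$ is differentiable at every point $(0,z_0)$.

We call a control $(w,t_0)$ \emph{$r$-regular at $x$} if there are a linear map $J$ on $\R^r$ and a bi-Lipschitz chart around the end point in which
\[
P(u)=e_{w,x}(t_0+Ju)
\]
is differentiable at $0$ with injective differential. An $r$-regular control remains so when a further control is appended, since the chart can be transported by the appended flow map.

\begin{lemma}\label{lem:stable}
Let $(w,t_0)$ be $r$-regular at $x$ on an $n$-dimensional manifold, and let $U$ be an open neighbourhood of $t_0$.
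\begin{enumerate}
\item[(a)] For all $x'$ near $x$, the rank of $De_{w,x'}$ is at least $r$ on a subset of $U$ of positive measure. In particular $r\le r(x)$.
\item[(b)] If $r=n$, the end point has a neighbourhood $O$ with two properties. The image of every continuous map on $U$ that is sufficiently close to $e_{w,x}$, locally uniformly, contains $O$. For every null set $Z$, the set $e_{w,x}(U\setminus Z)$ contains almost every point of $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Centre the chart at $P(0)$ and choose a linear map $\pi:\R^n\to\R^r$ with $\pi DP(0)=I$. On a small closed ball $B\subset\R^r$ of radius $\rho$ about $0$ we have
\begin{equation}\label{eq:near}
|\pi P(u)-u|\le |u|/2 .
\end{equation}
Let $P'$ be continuous with $|\pi P'-\pi P|\le\rho/4$ on $B$. For $|z|\le\rho/4$, the map $u\mapsto u-\pi P'(u)+z$ sends $B$ to itself. By Brouwer's theorem, $\pi P'(B)$ contains the ball of radius $\rho/4$.

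This applies to the parallel slices $P'(u)=e_{w,x'}(t_0+\tau+Ju)$ for small $\tau$ and $x'$ near $x$. By the area formula, the Jacobian of each such $\pi P'$ is non-zero on a set of positive measure. The theorems of Fubini and Rademacher give (a).

If $r=n$, then $\pi$ is invertible and the first claim in (b) follows. For the second, choose a slice that meets $Z$ in a set of $n$-dimensional measure zero. The image of that intersection is null.
\end{proof}

Any collection of measurable sections of a vector bundle has a \emph{measurable span}. This is the pointwise span of a countable subcollection, chosen so that it contains each member of the collection almost everywhere. To obtain it, maximize the integral of the dimension against a finite measure equivalent to $\mu$.

We use the following part of the classification of Tits.

\begin{theorem}[\cite{Tits}; see also~\cite{Kramer}]\label{thm:tits}
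Let a connected Lie group act continuously, effectively and doubly transitively on a connected non-compact $d$-manifold. Then there is a homeomorphism of the manifold onto $\R^d$ under which the group acts by affine maps.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:orbit}}

As in Krener's accessibility theorem~\cite{Kr}, we start from a control of maximal rank. Stokes' formula then takes the place of the constant rank theorem.

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
If $r=0$, all end-point maps from $x$ are constant and $\A_\F(x)=\{x\}$. Let $r\ge1$, and choose $(w,t_0)$ at which $De_{w,x}$ has rank $r$. Take $P$, $\pi$ and $B$ as in~\eqref{eq:near}, in a smooth chart, and put $y=P(0)$. Since $\pi P(B)$ contains a ball, $P(B)$ has positive $r$-dimensional measure. Also $y\notin P(\partial B)$.

Let $\A_0$ be the countable set of flow maps with fields in $\F_0$ and rational times, together with the identity. We show that
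\begin{equation}\label{eq:cover}
\A_\F(y)\subset\bigcup_{g'\in\A_0}g'(P(B)).
\end{equation}
Let $g=\varphi^{f_k}_{t_k}\circ\dots\circ\varphi^{f_1}_{t_1}$. Choose $f_i'\in\F_0$ close to $f_i$ and rational $t_i'>0$ close to $t_i$, and set
\[
g_s=\big(\varphi^{f_k'}_{st_k'}\circ\varphi^{f_k}_{(1-s)t_k}\big)\circ\dots\circ
\big(\varphi^{f_1'}_{st_1'}\circ\varphi^{f_1}_{(1-s)t_1}\big),
\qquad H(s,u)=g^{-1}g_sP(u)
\]
for $(s,u)\in[0,1]\times B$. Then $g_1\in\A_0$ and $H(0,\cdot)=P$. With close enough choices, $H(s,\cdot)$ is uniformly close to $P$ for all $s$. So we may assume that $H$ takes values in the chart and that $y\notin H([0,1]\times\partial B)$.

For $0<s<1$, the map $(s,u)\mapsto g_sP(u)$ is the restriction of an end-point map from $x$ to an affine subspace of dimension $r+1$. By Lemma~\ref{lem:stable}(a), its differential is nowhere injective. Therefore the Lipschitz map $H$ has rank at most $r$ almost everywhere.

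Suppose that $y\notin H(\{1\}\times B)$. Take a smooth cutoff $\chi$, equal to $1$ near $y$, whose support misses the images of $\{1\}\times B$ and $[0,1]\times\partial B$. Take a smooth $r$-form $\gamma$ on $\R^r$ with integral $1$ and support close to $0$, and put $\eta=\chi\,\pi^*\gamma$. By~\eqref{eq:near}, if the support of $\gamma$ is small enough then $P^*\eta=(\pi P)^*\gamma$, and $\pi P$ has degree one over that support. Stokes' formula for Lipschitz maps now gives
\[
1=\int_BP^*\eta=\pm\int_{[0,1]\times B}H^*d\eta=0,
\]
a contradiction. Hence $y=g^{-1}g_1P(u)$ for some $u\in B$, which proves~\eqref{eq:cover}.

If $\F$ is symmetric or controllable, then $\A_\F(y)=\A_\F(x)$. Both consequences follow, once we note that for $r=n$ the orbit has an interior point by Lemma~\ref{lem:stable}(b), and that an orbit with an interior point is open.
\end{proof}

Suppose now that $\F$ is controllable on a connected $n$-manifold. By the theorem there is an $n$-regular control at each point, and we may append a control leading to any target. By Lemma~\ref{lem:stable}(b), the target is still reached after the fields are replaced by nearby ones and the times are adjusted. Thus $\F_0$ is controllable too. Applying the same reasoning to $\F_0$, we obtain:
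\begin{equation}\label{eq:regular}
\text{any point is steered to any point by an $n$-regular control with fields in $\F_0$.}
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:discrete}]
Apply~\eqref{eq:regular} on $\Omega_N$, and replace each $\varphi^f_t$ by the $j$-fold iterate of $\id+(t/j)f$. As $j\to\infty$ the resulting end-point maps converge locally uniformly, so Lemma~\ref{lem:stable}(b) applies.
\end{proof}

Our substitute for the Lie algebra of $\F$ is the space
\[
V=\Span\{h^*f:\ h\in\A_\F,\ f\in\F\},\qquad h^*f(x)=Dh(x)^{-1}f(h(x)).
\]
Its elements are locally bounded vector fields, defined almost everywhere, and $h^*V\subset V$ for $h\in\A_\F$. Let $h_l$ be the composition of the first $l$ flows of a control $(w,t)$. By~\eqref{eq:diff0} and the chain rule, for almost every $x$ the map $e_{w,x}$ is differentiable at $t$, and
\begin{equation}\label{eq:partial}
\partial_{t_l}e_{w,x}(t)=D\Phi_w^t(x)\,(h_l^*f_l)(x).
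\end{equation}

\begin{lemma}\label{lem:meas}
Let $\F$ be controllable on a connected $n$-manifold $M$.
\begin{enumerate}
\item[(a)] The measurable span of $V$ is $TM$.
\item[(b)] If $\mu(Z)>0$ and $h(Z)\subset Z$ modulo null sets for every $h\in\A_\F$, then $Z$ has full measure.
\item[(c)] Let a compact metric space $Y$ carry continuous flows $\psi^f_t$, $f\in\F$. Let $\kappa:M\to Y$ be measurable, with $\kappa\circ\varphi^f_t=\psi^f_t\circ\kappa$ almost everywhere for each $f$ and $t$. Then $\kappa$ agrees almost everywhere with a continuous map, for which this identity holds everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
All words below have fields in $\F_0$, so there are countably many.

(a) By~\eqref{eq:partial} and Fubini's theorem, for almost every $x$, every $w$ and almost every $t$, the rank of $De_{w,x}(t)$ is at most the dimension of the span at $x$. By~\eqref{eq:regular} and Lemma~\ref{lem:stable}(a), this dimension is $n$.

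(b) By Fubini's theorem there is $x_0\in Z$ with $e_{w,x_0}(t)\in Z$ for every $w$ and almost every $t$. By~\eqref{eq:regular} and Lemma~\ref{lem:stable}(b), $Z$ has full measure in a neighbourhood of every point.

(c) Similarly, there is $x_0$ with $\kappa(e_{w,x_0}(t))=\Psi_w^t(\kappa(x_0))$ for every $w$ and almost every $t$, where $\Psi_w^t$ is the corresponding composition on $Y$. The right side is continuous in $t$. Apply~\eqref{eq:regular} and Lemma~\ref{lem:stable}(b) with smaller and smaller $U$. It follows that $\kappa$ has an essential limit at every point. These limits define a continuous map, which equals $\kappa$ at every point of approximate continuity of $\kappa$. The identity extends to all points by continuity.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:dichotomy} and~\ref{thm:three}}

Call a measurable one-form $\alpha$ \emph{finite} if the space of functions $\{\alpha(v):v\in V\}$, taken modulo null sets, is finite-dimensional. The proof has three steps.
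\begin{enumerate}
\item An ensemble that cannot reach an open set yields linear relations among the values of the fields in $V$, at random points whose pairwise laws are absolutely continuous.
\item Such relations force the existence of a non-zero finite one-form.
\item A non-zero finite one-form yields a finite-dimensional representation of the flows, which is faithful when two points can be controlled.
\end{enumerate}

\begin{lemma}\label{lem:laws}
Let $\F$ be $k$-point controllable and let $X\in\Omega_N$, $N\ge k$. There are a word $w$ and a set $S$ of times, of positive measure, such that $e_{w,X}=(y_1,\dots,y_N)$ is differentiable with rank $r(X)$ on $S$, and any $k$ of the maps $y_i$ jointly send Lebesgue measure on $S$ to an absolutely continuous measure.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:stable}(a) gives $w$ and $S$ with the first property. By the coarea formula, it is enough to arrange that each $k$-tuple of the $y_i$ has surjective differential on $S$. We treat the $k$-tuples one at a time.

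Let $p(t)$ be the next one, and let $t_0$ be a density point of $S$. By~\eqref{eq:regular} and Lemma~\ref{lem:stable}(a), there is a word $w'$ such that, for all $t$ near $t_0$, the differential of $e_{w',p(t)}$ is surjective on a set of times $t'$ of positive measure. Append $w'$ to $w$. Keep the pairs $(t,t')$ of this kind with $t\in S$ at which the new end-point map is differentiable. They form a set of positive measure. None of the ranks obtained earlier decreases, because $\Phi_{w'}^{t'}$ is locally bi-Lipschitz and acts on each point separately.
\end{proof}

The next lemma is a continuous analogue of the rank bounds for design matrices that are used in Sylvester--Gallai theorems~\cite{BDWY,DGOS}. The weights in its proof are adapted from the reweighting of leverage scores in~\cite{Coh}.

\begin{lemma}\label{lem:HS}
Let $S$ be a set of positive Lebesgue measure in a Euclidean space, and let $N\ge2$. Let $y_i:S\to M$ and $\xi_i(t)\in T_{y_i(t)}M$ be measurable, with $\sum_{i=1}^N|\xi_i|^2=1$. Suppose that the law of $(y_i,y_j)$ is absolutely continuous for $i\ne j$, and that for each $v\in V$,
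\begin{equation}\label{eq:relation}
\sum_{i=1}^N\langle\xi_i,v(y_i)\rangle=0\quad\text{almost everywhere on }S.
\end{equation}
Then there is a finite one-form that is not zero almost everywhere.
\end{lemma}

\begin{proof}
After shrinking $S$, we may assume that $|S|<\infty$ and that all $y_i$ take values in a compact set $K$. Let $\rho_{ij}$ be the density of the law of $(y_i,y_j)$. Restricting further to the set where $\rho_{ij}(y_i,y_j)\le C$ for all $i\ne j$, with $C$ large, we may assume that these densities are bounded by $C$. Let $n$ bound the dimension of $M$ on $K$.

For a weight $\theta:S\to[0,1]$, let $a_\theta$ be the density with respect to $\mu$ of the operator-valued measure
\[
\sum_i(y_i)_\#\big(\theta\,\xi_i\otimes\xi_i\,dt\big).
\]
It is a bounded field of positive semidefinite operators, and it is monotone in $\theta$. We look for a weight such that each $\theta\,\xi_i\otimes\xi_i$ is dominated by a fixed multiple of $a_\theta(y_i)$.

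Put $\Lambda=2n\mu(K)/|S|$ and $\theta_0=1$, and define recursively
\[
a_k=a_{\theta_k}+2^{-k}I,\qquad
q_k=\sum_i\langle\xi_i,a_k(y_i)^{-1}\xi_i\rangle,\qquad
\theta_{k+1}=\min(1,\Lambda/q_k).
\]
By induction, $\theta_k$ and $a_k$ decrease and $q_k$ increases. Moreover,
\[
\Lambda\,\big|\{\theta_{k+1}<1\}\big|\le\int_S\theta_{k+1}q_k\,dt\le\int_S\theta_kq_k\,dt
=\int_K\tr(a_k^{-1}a_{\theta_k})\,d\mu\le n\mu(K).
\]
Hence $\theta=\lim\theta_k$ equals $1$ on at least half of $S$. So $a=a_\theta=\lim a_k$ is not zero almost everywhere. By the Cauchy--Schwarz inequality, for every tangent vector $z$ at $y_i$,
\[
\theta\langle\xi_i,z\rangle^2\le\theta_{k+1}q_k\langle z,a_k(y_i)z\rangle\le\Lambda\langle z,a_k(y_i)z\rangle .
\]
Letting $k\to\infty$, we conclude that $\sqrt\theta\,\xi_i=a(y_i)^{1/2}\eta_i$ almost everywhere, with measurable $\eta_i$ satisfying $|\eta_i|^2\le\Lambda$.

Now let $v_1,\dots,v_m\in V$ be such that the fields $u_l=a^{1/2}v_l$ are orthonormal in $L^2(K)$. Square~\eqref{eq:relation}, multiply by $\theta$ and integrate. This gives
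\[
1=\sum_i\int_S\theta\langle\xi_i,v_l(y_i)\rangle^2dt
=-\sum_{i\ne j}\int_S\langle\eta_i,u_l(y_i)\rangle\langle\eta_j,u_l(y_j)\rangle\,dt .
\]
The kernel $\Pi(x,y)=\sum_lu_l(x)\otimes u_l(y)$ has norm $\sqrt m$ in $L^2(K\times K)$. Summing over $l$, we find
\[
m\le\Lambda\sum_{i\ne j}\int_S|\Pi(y_i,y_j)|\,dt
\le\Lambda CN^2\int_{K\times K}|\Pi|\le\Lambda CN^2\mu(K)\sqrt m .
\]
Thus $a^{1/2}V$ is finite-dimensional. Choose a measurable vector field $\zeta$ such that $a^{1/2}\zeta$ is not zero almost everywhere, and take $\alpha=\langle a^{1/2}\zeta,\cdot\rangle$.
\end{proof}

The form just constructed may vanish outside a small set. Controllability makes the conclusion global.

\begin{proposition}\label{prop:rep}
Let $\F$ be controllable on a connected manifold $M$, and let $G$ be the group generated by its flows. Suppose that there is a finite one-form that is not zero almost everywhere. Then $TM$ has a $G$-invariant measurable quotient bundle $Q$, of constant rank $q\ge1$, with the following properties.
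\begin{enumerate}
\item[(a)] The image $\bar V=\{\bar v:v\in V\}$ of $V$ in the sections of $Q$ is finite-dimensional. Push-forward defines a representation $R:G\to GL(\bar V)$, and $R(\varphi^f_t)=e^{tL_f}$ for some linear operators $L_f$.
\item[(b)] The map $\kappa(x)=\{\bar v\in\bar V:\bar v(x)=0\}$, with values in the space of subspaces of $\bar V$, has a continuous version. It satisfies $\kappa(gx)=R(g)\kappa(x)$ for all $g\in G$ and $x\in M$.
\item[(c)] If $\kappa$ is constant, evaluation $\bar V\to Q_x$ is an isomorphism for almost every $x$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $E\subset T^*M$ be the measurable span of the finite one-forms. If $\alpha$ is finite and $h\in\A_\F$, then $h_*\alpha$ is finite, because $(h_*\alpha)(v)\circ h=\alpha(h^*v)$. Hence $h_*E_x\subset E_{h(x)}$ almost everywhere. Apply Lemma~\ref{lem:meas}(b) to the sets $\{\dim E_x\ge j\}$. It shows that $E$ has constant rank $q\ge1$, so the inclusions are equalities. Thus $Q=TM/E^\perp$ is $G$-invariant, where $E^\perp$ is the annihilator of $E$, and each $h^*$ maps $\bar V$ injectively into itself.

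For a set $Z$ of positive measure, let $I(Z)\subset\bar V$ consist of the sections that vanish almost everywhere on $Z$. Some $q$ finite forms are independent on a set of positive measure, and for that set $I(Z)$ has finite codimension. Call $Z$ \emph{minimal} if the codimension of $I(Z)$ is as small as possible. A subset of positive measure of a minimal set has the same space $I$. Consequently, two minimal sets that meet in positive measure have the same $I$.

Fix a compact minimal set $Z$. For $h\in\A_\F$, the space $I(hZ)$ is the preimage of $I(Z)$ under $h^*:\bar V\to\bar V$. Its codimension is no larger, so $hZ$ is minimal. Let $h_s\in\A_\F$ be the path from the identity to $h$ obtained by running the control. As $s'\to s$, the set $h_{s'}Z$ lies in arbitrarily small neighbourhoods of the compact set $h_sZ$, while its measure stays bounded below. Hence the two sets meet in positive measure for $s'$ near $s$. So $I(h_sZ)$ is locally constant in $s$, and $I(hZ)=I(Z)$.

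A section in $I(Z)$ therefore vanishes almost everywhere on the essential union of the sets $hZ$. This union has full measure by Lemma~\ref{lem:meas}(b). Thus $I(Z)=0$, and $\bar V$ is finite-dimensional. The injective maps $h^*$ are now bijective, so $R$ is well defined on $G$. The matrix entries of $R(\varphi_t^f)$ can be computed from inner products in $L^2(Z;Q)$, so they are measurable in $t$. A measurable one-parameter group of matrices is continuous, which proves (a).

The map $\kappa$ is measurable, and it is equivariant almost everywhere for each $g$. So (b) follows from Lemma~\ref{lem:meas}(c). If $\kappa$ is constant, each section in its value vanishes almost everywhere, so that value is $0$. Evaluation is then injective almost everywhere, and it is surjective by Lemma~\ref{lem:meas}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that the reachable set of some $X\in\Omega_N$ has empty interior. Then $N\ge3$, and by Lemma~\ref{lem:stable}(b) the rank $r(X)$ is less than the dimension of $\Omega_N$ at $X$. Take $e=e_{w,X}=(y_1,\dots,y_N)$ and $S$ from Lemma~\ref{lem:laws}, with $k=2$. For $t\in S$, choose measurably a unit vector $(\xi_1,\dots,\xi_N)$ orthogonal to the image of $De(t)$.

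We check~\eqref{eq:relation} for $v=h^*f$. Replacing $h$ by $\varphi_1^f\circ h$ does not change $v$, so we may assume that $h$ ends with a flow of $f$. For almost every $t\in S$, the map $h$ is differentiable at all the points $y_i(t)$, because their laws are absolutely continuous. Then, by~\eqref{eq:diff0}, the map
\[
(\tau,s)\mapsto\varphi_s^f\big(h(e(\tau))\big)
\]
is differentiable at $(t,0)$. The image of its differential is the image under $Dh$ of
\[
\operatorname{im}De(t)+\R\,\big(v(y_1(t)),\dots,v(y_N(t))\big).
\]
For small $|s|$, this map is an end-point map from $X$ with some times held fixed. By Lemma~\ref{lem:stable}(a) its rank is at most $r(X)$, which is the rank of $De(t)$. Hence the added vector lies in $\operatorname{im}De(t)$, and~\eqref{eq:relation} holds.

Lemma~\ref{lem:HS} gives a finite one-form that is non-zero on a set of positive measure in some component $M_0$. Restrict the system to $M_0$ and apply Proposition~\ref{prop:rep}. By Lemma~\ref{lem:meas}(a) for the two-point system, evaluation $\bar V\to Q_x\times Q_y$ is onto for almost every $(x,y)$. Thus $\dim\bar V\ge2q$, and $\kappa$ is not constant. If $\kappa(x)=\kappa(y)$ for some $x\ne y$, then equivariance and two-point controllability would make $\kappa$ constant. So $\kappa$ is injective, and $R$ is faithful.

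The group $R(G)$ is the orbit of the identity in $GL(\bar V)$ under a family of right-invariant vector fields. By the smooth orbit theorem~\cite{Su}, it is a connected immersed Lie subgroup, and for some word $w$ the map $t\mapsto R(\Phi_w^t)$, with real times, is a submersion into it at some point. Let $\sigma$ be a smooth local section of this map. On the domain of $\sigma$, the action of $R(G)\cong G$ on $M_0$ is $(\ell,x)\mapsto\Phi_w^{\sigma(\ell)}(x)$, which is continuous. By translation in the group, the action is continuous everywhere. This is the first alternative.

If $\F$ is symmetric and the second alternative holds, every orbit in $\Omega_N$ is open. The orbits are then the components of $\Omega_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Clearly (1) implies (2). Affine maps preserve collinearity, so (2) implies (3). Under (3), Theorem~\ref{thm:tits} excludes the first alternative of Theorem~\ref{thm:dichotomy}, and the second alternative gives (1).
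\end{proof}

\subsection{Discussions and extensions}\label{sec:discussion}

\subsubsection{Frozen features and affine invariant families}

\begin{proof}[Proof of Corollary~\ref{cor:features}]
Suppose that $\F$ is linearizable, and let $\tilde f$ be the affine field generating the conjugated flow of $f$. If $\sum c_l\tilde f_l=0$, then by the Lie product formula
\[
\big(\varphi^{f_k}_{c_kt/j}\circ\dots\circ\varphi^{f_1}_{c_1t/j}\big)^j\to\id\qquad(j\to\infty).
\]
In the original coordinates, these maps converge for small $t$ to the local flow of $\sum c_lf_l$. Hence $\sum c_lf_l=0$. It follows that $\dim\Span\F\le d(d+1)$, and Theorem~\ref{thm:three} gives the first claim.

The fields $W\phi$ form a space of dimension $dm>d(d+1)$, and they span the tangent space of $\Omega_2$ at every point. By~\eqref{eq:diff0} and Lemma~\ref{lem:stable}(b), all orbits in $\Omega_2$ are open, so the system is two-point controllable.
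\end{proof}

Let us recover the theorem of~\cite{CLLS}. Suppose that $\F$ is globally Lipschitz and closed under $f\mapsto Wf(A\cdot-b)$, and let $g$ be a non-affine component of one of its fields. An affine map can send two distinct points to any two points, and $g$ is not constant. So the fields $g(A\cdot-b)c$, $c\in\R^d$, span every tangent space of $\Omega_2$.

If the span of the functions $g(A\cdot-b)$ is finite-dimensional, it is closed under locally uniform limits. It contains the constants. Rescaling $g$ at a point where its gradient is non-zero shows that it also contains all linear functions. Since it contains $g$, its dimension is in any case at least $d+2$, and Corollary~\ref{cor:features} applies.

\subsubsection{Equivariant architectures}

\begin{proof}[Proof of Corollary~\ref{cor:tokens}]
Let $M_n$ be the quotient of $\Omega_n(\R^d)$ by the permutation group. Equivariant flows preserve $\Omega_n(\R^d)$, so the architecture defines a symmetric control family on $M=\bigsqcup_{n\ge2}M_n$. By hypothesis it is two-point controllable. Each $M_n$ is connected and non-compact. It is not simply connected, since $\Omega_n(\R^d)$ is a non-trivial connected cover. Theorem~\ref{thm:tits} therefore excludes the first alternative of Theorem~\ref{thm:dichotomy}.
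\end{proof}

\subsection{Relationship between the UAP and the UIP}

\subsubsection{Proof of Theorem~\ref{thm:uap}}

Without two-point controllability, the map $\kappa$ of Proposition~\ref{prop:rep} can be constant. On $\R^d$ this produces a conserved quantity of pairs. We give the main argument first and prove this fact afterwards, as Lemma~\ref{lem:develop}.

\begin{proof}[Proof of Theorem~\ref{thm:uap}]
In both parts only sufficiency needs proof, so we assume that $\F$ is controllable.

We first show that the UAP implies the approximate UIP. Let $X\in\Omega_N$ and let $z_1,\dots,z_N$ be targets. Take $y_i$ and $S$ from Lemma~\ref{lem:laws}, with $k=1$. Shrink $S$ so that the sets $y_i(S)$ lie in disjoint closed balls $B_i$. By the UAP, there are $h_j\in\A_\F$ with $h_j\to z_i$ almost everywhere on $B_i$ for each $i$. The laws of the $y_i$ are absolutely continuous. Hence $h_j(y_i(t))\to z_i$ for all $i$ and almost every $t\in S$, and the reachable set of $X$ is dense. From now on we assume the approximate UIP.

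(1) Let $\F$ be two-point controllable. It is not linearizable, since collinear triples form a proper closed set. The family $-\F$ has the same two properties. By Theorems~\ref{thm:dichotomy} and~\ref{thm:tits} applied to $-\F$, the set of ensembles that $\F$ can steer to a given $Y\in\Omega_N$ has non-empty interior. The reachable set of any $X$ meets that interior, so $X$ can be steered to $Y$.

(2) Let $\F$ be symmetric. All orbits in $\Omega_2$ are dense. If one of them is open, then it is the only orbit and (1) applies. Suppose that none is open.

The measurable span of the fields $(v(x),v(y))$, $v\in V$, is then a proper subspace for almost every $(x,y)$. Indeed, otherwise there would be a pair $X$ at which $2d$ fields $h_l^*f_l$ are independent and all $h_l$ are differentiable. Apply to $X$ the composition of the maps $h_l^{-1}\circ\varphi^{f_l}_{s_l}\circ h_l$. By~\eqref{eq:diff0}, the result is differentiable at $s=0$ with rank $2d$. So the orbit of $X$ would be open by Lemma~\ref{lem:stable}(b).

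We may therefore apply Lemma~\ref{lem:HS} with $S=\Omega_2$, with the two projections as $y_1,y_2$, and with a unit normal to the span as $(\xi_1,\xi_2)$. Proposition~\ref{prop:rep} provides $\bar V$ and $\kappa$. If $\kappa$ is constant, Lemma~\ref{lem:develop} gives a non-constant continuous invariant of pairs, which contradicts density.

If $\kappa$ is not constant, its image contains an arc. By the approximate UIP and equivariance, the closure of the $GL(\bar V)$-orbit of $(\kappa(x_1),\dots,\kappa(x_N))$ contains $\kappa(\R^d)^N$, and hence a topological $N$-cube. But this closure is a semialgebraic set of dimension at most $(\dim\bar V)^2$. For large $N$ we again have a contradiction.
\end{proof}

The remaining lemma uses two published facts. First, a locally bounded form whose distributional differential is locally bounded is called \emph{locally flat}. Pull-back by a locally bi-Lipschitz homeomorphism preserves this class and commutes with $d$~\cite{Whi}. Second, let $\omega_1,\dots,\omega_d$ be locally bounded matrix fields on $\R^d$ with
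\begin{equation}\label{eq:MC}
\partial_i\omega_j-\partial_j\omega_i=\omega_i\omega_j-\omega_j\omega_i
\end{equation}
in the sense of distributions. Then the system $\partial_i\Delta=\omega_i\Delta$, $\Delta(0)=I$, has a locally Lipschitz solution~\cite{Mar}.

\begin{lemma}\label{lem:develop}
In Proposition~\ref{prop:rep}, suppose that $M=\R^d$, $d\ge2$, that $\F$ is symmetric, and that $\kappa$ is constant. Then there is a non-constant continuous $G$-invariant map on $\R^d\times\R^d$.
\end{lemma}

\begin{proof}
Compose the projection $\R^d\to Q_x$ with the inverse of evaluation. This defines a measurable $\bar V$-valued one-form $\omega$, which is onto almost everywhere and satisfies
\begin{equation}\label{eq:omega}
\omega(v)=\bar v\quad(v\in V),\qquad g^*\omega=R(g)\omega\quad(g\in G).
\end{equation}

\emph{Step 1: $\omega$ is locally flat.} By~\eqref{eq:omega} and Fubini's theorem, there is $x_0$ such that $|\omega|\circ e_{w,x_0}$ is locally essentially bounded for every word in $\F_0$. By~\eqref{eq:regular} and Lemma~\ref{lem:stable}(b), $\omega$ is locally bounded.

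Choose a control at which $De_{w,x_0}$ has rank $d$, and put $P_x(u)=e_{w,x}(t_0+Ju)$ on a ball $B\subset\R^d$ as in~\eqref{eq:near}. There is a ball $O$ which, for all $x$ near $x_0$, misses $P_x(\partial B)$ and is covered by $P_x$ with degree $\pm1$. By~\eqref{eq:partial}, \eqref{eq:omega} and Fubini's theorem, for almost every $x$ we have $P_x^*\omega=\beta$ almost everywhere on $B$. Here $\beta$ is the restriction to the slice of
\[
\sum_lR(\Phi_w^t)R(h_l)^{-1}\bar f_l\,dt_l,
\]
a smooth form that does not depend on $x$.

Let $\eta$ be a smooth $(d-2)$-form supported in $O$. The degree formula and integration by parts give
\[
\Big|\int\omega\wedge d\eta\Big|
=\Big|\int_B\beta\wedge P_x^*d\eta\Big|
=\Big|\int_Bd\beta\wedge P_x^*\eta\Big|
\le C\int_B|\eta(P_x(u))|\,du
\]
for almost every $x$ near $x_0$. Average over these $x$. The maps $x\mapsto P_x(u)$ are uniformly bi-Lipschitz, so the left side is at most $C'\|\eta\|_{L^1}$. Thus $d\omega$ is bounded on $O$. By~\eqref{eq:omega} and controllability, $\omega$ is locally flat on all of $\R^d$.

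\emph{Step 2: the structure equation.} Regard $\omega$ as a form on $\R\times\R^d$. Its pull-back by the locally bi-Lipschitz map $(s,x)\mapsto(s,\varphi_s^f(x))$ is $e^{sL_f}\omega+\bar f\,ds$. Take differentials and contract with $\partial_s$. This gives $d\omega(f,\cdot)=L_f\omega$ almost everywhere. Transport this identity by $G$ and take linear combinations. For each $v\in V$ we obtain an operator $L_v$ on $\bar V$ with
\[
d\omega(v,\cdot)=L_v\omega,\qquad L_{g_*v}=R(g)L_vR(g)^{-1}.
\]
The operator $L_v$ is unique because $\omega$ is onto, so it is linear in $v$.

Since $L_v\bar v'=d\omega(v,v')=-L_{v'}\bar v$, the formula $[\bar v,\bar v']=L_v\bar v'$ defines an antisymmetric bilinear map on $\bar V$. Every $R(g)$ preserves it. Differentiating along one-parameter groups shows that every $L_v$ is a derivation, which is the Jacobi identity. Thus $\bar V$ is a Lie algebra, and by Ado's theorem we may regard it as a Lie algebra of matrices. By Lemma~\ref{lem:meas}(a), $d\omega(z,z')=[\omega(z),\omega(z')]$ almost everywhere, for all vectors $z,z'$. This is~\eqref{eq:MC}.

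\emph{Step 3: the invariant.} Let $\Delta$ solve $d\Delta=\omega\Delta$ with $\Delta(0)=I$. It is invertible everywhere, since $d\det\Delta=(\tr\omega)\det\Delta$ with a locally bounded coefficient. It is not constant, since $\omega\ne0$. For almost every $x$, the curve $s\mapsto\Delta(\varphi_s^f(x))$ solves $\dot\Delta=\bar f\Delta$. By continuity,
\[
\Delta(\varphi^f_s(x))=e^{s\bar f}\Delta(x)\qquad\text{for all $s$ and $x$.}
\]
Hence $(x,y)\mapsto\Delta(x)^{-1}\Delta(y)$ is the required invariant.
\end{proof}

\subsubsection{Systems with drift}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
Let $\F$ be three-point controllable and let $X\in\Omega_N$. By Theorems~\ref{thm:dichotomy} and~\ref{thm:tits}, the interior $O$ of the reachable set of $X$ is not empty. It is preserved by the forward flows of $\F$.

The flow of $f_0$ preserves a finite product measure of full support on $\R^{Nd}$. For $t>0$, the open set $\varphi^{f_0}_{-t}(O)$ contains $O$ and has the same measure, so it lies in $\overline O$. Thus the forward flow of $-f_0$ preserves $\overline O$. By the product formula for flows, the Lipschitz fields with this property are closed under addition. They therefore include $\mathcal U$, and hence $-\F=-f_0+\mathcal U$.

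By Theorem~\ref{thm:three}, the family $\F\cup(-\F)$ has the exact UIP, so $\overline O\supset\Omega_N$. Thus $\F$ has the approximate UIP, and Theorem~\ref{thm:uap}(1) applies. The converse is immediate.
\end{proof}

\subsubsection{The role of simple connectivity: an example}\label{sec:torus}

On the three-dimensional torus, fix a linear foliation by dense planes. Let $\F$ consist of the constant fields and of all smooth fields tangent to the foliation. This family is symmetric and controllable. Any point can be moved within its leaf while finitely many other points stay fixed, so every orbit in every $\Omega_N$ is dense. However, two points on the same leaf always remain on a common leaf, and the system is not two-point controllable.

In this example $\omega$ is the closed one-form that defines the foliation, and it has no global primitive. So Theorem~\ref{thm:uap}(2) depends on the topology of the state space, whereas Theorem~\ref{thm:dichotomy} does not.

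\end{document}
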